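\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title[Commutative Decomposition of Nonlinear Systems]{Decomposition of Rational Nonlinear Time-varying Systems of Any Order into Commutative Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93C10, 93C15, 12H05, 39B12}
\keywords{Nonlinear systems, cascade connection, commutativity, initial conditions, Ritt's theorem, Cole--Hopf transformation}

\begin{abstract}
A cascade of two subsystems is commutative if they can be interchanged without changing the input-output equation. For linear systems, decomposition into such pairs has a long history. This paper treats nonlinear scalar systems $A(t,y,y',\dots,y^{(m)})=x$ of any positive order, where $A$ is rational in the output $y$ and its derivatives. It is proved that, over a suitable extension of the coefficient field and up to a M\"obius change of the signals, the commutative pairs are exactly those of four types. They are affine, or they come from a commutative linear pair by $y=u^k$, or they come from such a pair by the Cole--Hopf substitution $y=u'/u$, or they are induced by two iterates of one system composed with M\"obius symmetries of that system. This is a differential counterpart of Ritt's theorem on permutable rational functions. A nonlinear polynomial system occurs only in pairs of the last type. Explicit formulas are given when one subsystem is of first order. For subsystems that are affine in the highest derivative, the regular initial states that preserve commutativity are also determined.
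\end{abstract}

\maketitle

\section{Introduction}

A device of high order is often built from simpler sections, each of which drives the next. If two sections can be exchanged without changing the equation of the whole, the designer can choose the arrangement that is less sensitive to noise or to parameter errors. One therefore wants to know which systems split into two such sections, and what the sections are. Real sections are seldom exactly linear, so the question is a natural one for nonlinear systems too.

In system theory the subject began with Marshall \cite{Mar}. Commutativity conditions for linear time-varying systems were obtained for the second order in \cite{K82} and for any order in \cite{K88}, and non-zero initial conditions were included in \cite{KK11}. The decomposition of a second-order linear system into a commutative pair was found in \cite{K16}. Koksal and Yakar \cite{KY} then solved the third-order problem. In their solution the second-order section is a quadratic polynomial in the first-order one, and non-zero initial states require the coefficients of this polynomial to add up to $1$. On the mathematical side, commuting linear differential operators are described by the theory of Burchnall and Chaundy \cite{BC} and Krichever \cite{Kri}. All these works depend on linearity.

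For nonlinear sections without memory the problem is also classical. Julia \cite{Jul} and Fatou \cite{Fat} studied rational functions that commute under composition. Ritt \cite{Ritt} proved that two such functions of degree at least two either have a common iterate or reduce to powers, Chebyshev polynomials or Latt\`es maps. A dynamical proof was given by Eremenko \cite{Ere}, and the case of a common iterate was analyzed by Pakovich \cite{Pak}.

Much less is known when the sections are both nonlinear and dynamic. Gao and Zhang \cite{GZ} gave an algorithm for decomposing a differential polynomial, with no requirement of commutativity. The commutative factorizations in \cite{Gon} are products of first-order operators and are not cascade connections. We know of no earlier classification of nonlinear differential operators that commute under composition.

Such a classification is given here for scalar systems $A[y]=x$ of all positive orders, with $A$ rational in $y$ and its derivatives. After an extension of the coefficient field and a M\"obius change of the signals, there are two possibilities. Either the pair is linearized by one of the substitutions
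\[
y=u,\qquad y=u^k,\qquad y=u'/u,
\]
the last being that of Hopf and Cole \cite{Hopf,Cole}, or it is induced by iterates of a single system and its M\"obius symmetries. These constructions are easily seen to give commutative pairs. The content of Theorem \ref{main} is that there are no others.

The proof attaches a canonical connection to an infinite chain of copies of the system. This idea is modelled on Koenigs' linearization and on the non-stationary normal forms of Guysinsky and Katok \cite{GK}, which are also preserved by commuting maps. Formal series in $D^{-1}$ go back to Schur \cite{Sch}, and their use for linearized operators is familiar from the symmetry approach to integrability \cite{Sok}. The new steps are a divisibility argument that locates the coefficients of the connection, and an order bound that leads to the three substitutions.

Section 2 contains the preliminaries and constructs the connection. Section 3 shows that commutativity forces one of two alternatives, and Section 4 solves the first of them. The decomposition theorems and the requirements on initial conditions are in Section 5. Examples follow in Section 6 and conclusions in Section 7.

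\section{Mathematical Preliminaries}

\subsection{Systems and cascades}
The time-varying coefficients belong to a differential field $K$ of characteristic zero, whose derivation is written $D$ or with a prime. We assume that $K$ is algebraically closed and that every linear differential equation over $K$ has a full set of solutions in $K$. Any differential field of characteristic zero, for instance a field of meromorphic functions of $t$, has such an extension. The assumption thus allows us to solve algebraic and linear differential equations when forming normal forms.

Let $K\langle y\rangle=K(y,y',y'',\dots)$. Consider the systems
\begin{equation}
A:\ A[y_A]=x_A,\qquad B:\ B[y_B]=x_B,
\end{equation}
where $A,B\in K\langle y\rangle$ have orders $m,n\ge1$. In the cascade $AB$ we have $x_A=x$, $x_B=y_A$ and $y=y_B$, so its equation is $(A\circ B)[y]=A[B[y]]=x$. The pair is \emph{commutative}, and is a \emph{commutative decomposition} of $C$, if
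\begin{equation}\label{comm}
C=A\circ B=B\circ A .
\end{equation}
An exponent on a system denotes iteration. M\"obius transformations always have coefficients in $K$.

For $Z\in K\langle y\rangle\setminus K$, let $\deg Z$ be the degree of $Z$ as a rational function of the highest derivative that it contains. Each of $Z',Z'',\dots$ is affine in its own highest derivative. Hence $Z$ is differentially transcendental over $K$, and for $V\in K\langle y\rangle\setminus K$
\begin{gather}
\ord(Z\circ V)=\ord Z+\ord V,\qquad \trdeg\big(K\langle y\rangle/K\langle Z\rangle\big)=\ord Z,\label{ord}\\
\deg(Z\circ V)=\begin{cases}\deg Z,&\ord Z\ge1,\\ \deg Z\cdot\deg V,&\ord Z=0.\end{cases}\label{deg}
\end{gather}

We use the differential L\"uroth theorem of Ritt and Kolchin (see \cite[Theorem 4 and Section 3.1]{DJS}): \emph{every differential field $\cL$ with $K\subsetneq\cL\subset K\langle y\rangle$ equals $K\langle z\rangle$ for some $z$, which is unique up to a M\"obius transformation.}

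\subsection{The infinite chain}
Let $\cF$ be either $K\langle y\rangle$ or its algebraic closure. Let $\eta$ be a differential endomorphism of $\cF$ over $K$ such that $G=\eta y$ has order $r\ge1$. The direct limit of $\cF\xrightarrow{\eta}\cF\xrightarrow{\eta}\cdots$ is a differential field $\cE\supset\cF$ on which $\eta$ is an automorphism. We write
\[
\cE=\bigcup_{N\ge0}\cF_N,\qquad \cF_N=\eta^{-N}\cF,\qquad y_N=\eta^{-N}y .
\]
One may think of $y_N$ as the output of $N$ copies of $G$ in cascade, driven by $y$.

Let $\Omega$ be the space of K\"ahler differentials of $\cE$ over $K$. It is a left $\cE[D]$-module, with $D(a\,db)=a'\,db+a\,db'$. For $v\in\cE\setminus K$ and $Z$ algebraic over $K\langle v\rangle$, put $Z_j=\partial Z/\partial v^{(j)}$ and
\[
Z_*=\sum_j Z_jD^j,\qquad Z_{**}=\sum_j dZ_j\otimes D^jdv=\sum_{i,j}Z_{ij}\,D^idv\otimes D^jdv .
\]
Then $dZ=Z_*dv$. In particular $dy=P_N\,dy_N$, where $P_N\in\cF_N[D]$ has order $Nr$, and $\Omega$ is the increasing union of the free modules $\cE[D]dy_N$.

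\subsection{Series and symbols}
By $dy_N=P_N^{-1}dy$ we embed $\Omega$ in $\widehat\Omega=\cE((D^{-1}))dy$, where $\cE((D^{-1}))$ is the skew field of formal pseudo-differential operators. Put $e_j=D^jdy$ for $j\in\mathbb Z$. An element of $\widehat\Omega$, called a \emph{form}, is a series $\sum_{j\le k}a_je_j$. Its \emph{order} is the largest $j$ with $a_j\ne0$.

Let $T$ be the space of all series
\[
S=\sum_{i,j\le k}s_{ij}\,e_i\otimes e_j,\qquad s_{ij}\in\cE,\quad k\in\mathbb Z .
\]
We say that this series is \emph{bounded by $k$}. The tensor product of two forms lies in $T$, and $D$ acts on $T$ by the Leibniz rule. For a differential subfield $\cL\subset\cE$, let $T(\cL)$ consist of the series with all $s_{ij}\in\cL$.

The \emph{weight} of $S\neq0$ is the largest $i+j$ with $s_{ij}\ne0$. Its \emph{symbol} $[S]$ is the Laurent polynomial $\sum s_{ij}\xi^i\zeta^j$, summed over the terms of that weight. If $P\in\cE[D]$ has order $p$ and leading coefficient $a$, then
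\begin{equation}\label{symb}
[PS]=a\,(\xi+\zeta)^p\,[S].
\end{equation}

\begin{lemma}\label{div}
Let $\cL$ be a differential subfield of $\cE$ and let $S\in T$.
\begin{description}
\item[i)] If $PS\in T(\cL)$ for some non-zero $P\in\cL[D]$, then $S\in T(\cL)$.
\item[ii)] If $S\in PT+T(\cL)$ for operators $P\in\cL[D]$ of arbitrarily large order, then $S\in T(\cL)$.
\end{description}
Both statements also hold with $T(\cL)$ replaced by $0$ and $\cL[D]$ by $\cE[D]$.
\end{lemma}

\begin{proof}
Reduce the coefficients modulo $\cL$, so that they lie in the $\cL[D]$-module $\cE/\cL$. Weight and symbol still make sense, and Eq.~\eqref{symb} holds for $P\in\cL[D]$. On Laurent polynomials with coefficients in a vector space, multiplication by $\xi+\zeta$ is injective, and no non-zero element is divisible by all powers of $\xi+\zeta$. This gives i) and ii). For the last statement, omit the reduction.
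\end{proof}

A differential automorphism $\chi$ of $\cE$ over $K$ acts on $\Omega$ by $\chi(a\,db)=\chi a\,d\chi b$. The action extends term by term to $\widehat\Omega$ and $T$, with $\chi e_j=D^jd\chi y$, and commutes with $D$. If $d\chi y$ has order $k$, then $\chi$ raises orders by $k$ and weights by $2k$. In particular $\eta$ fixes no non-zero form. Hence
\begin{equation}\label{fixed}
\eta a=a\ \Longrightarrow\ da=0\ \Longrightarrow\ a\in K .
\end{equation}

\subsection{The connection}

\begin{lemma}\label{conn}
There is exactly one additive map $\nabla:\Omega\to T$ such that
\begin{equation}\label{leib}
\nabla(a\alpha)=da\otimes\alpha+a\nabla\alpha,\qquad \nabla(D\alpha)=D\nabla\alpha .
\end{equation}
It commutes with all differential automorphisms of $\cE$ over $K$. For $v\in\cE\setminus K$, the series $\nabla dv$ is symmetric and is bounded by $\ord dv$.
\end{lemma}

\begin{proof}
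On $\cE[D]dy_N$ define
\[
\nabla_N\Big(\sum_j a_jD^jdy_N\Big)=\sum_j da_j\otimes D^jdy_N .
\]
This map satisfies Eq.~\eqref{leib}. For $v\in\cF_N$, the series $\nabla_Ndv$ is $v_{**}$ computed with respect to $y_N$. It is therefore symmetric and bounded by $\ord dv$.

The difference $\nabla_{N+1}-\nabla_N$ is $\cE[D]$-linear on $\cE[D]dy_N$. Its value at $dy_N$ is $\nabla_{N+1}dy_N$, which is bounded by $-Nr$ and so has weight at most $-2Nr$. If $\alpha=P\,dy_N$ has order $k$, then $P$ has order $k+Nr$. Thus $(\nabla_{N+1}-\nabla_N)\alpha$ is bounded by $k$ and has weight at most $k-Nr$. So each coefficient of $\nabla_N\alpha$ is eventually independent of $N$, and $\nabla=\lim\nabla_N$ takes values in $T$. Eq.~\eqref{leib}, the symmetry and the bound pass to the limit.

The difference $\Delta$ of two maps satisfying Eq.~\eqref{leib} is $\cE[D]$-linear, so $\Delta(dy)=P_N\Delta(dy_N)$ for all $N$. Lemma \ref{div} gives first $\Delta(dy)=0$ and then $\Delta(dy_N)=0$. This proves uniqueness, and uniqueness gives $\chi\nabla\chi^{-1}=\nabla$.
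\end{proof}

Eq.~\eqref{leib} yields the chain rule
\begin{equation}\label{chain}
\nabla dZ=Z_{**}+Z_*\nabla dv
\end{equation}
for $Z$ algebraic over $K\langle v\rangle$. Put $\Gamma=\nabla dy$. Taking $Z=G=\eta y$, we obtain
\begin{equation}\label{star}
\eta\Gamma=G_{**}+G_*\Gamma .
\end{equation}
This equation has no other solution in $T$. Indeed, the difference $S$ of two solutions satisfies $\eta S=G_*S$, whereas $\eta$ raises weights by $2r$ and $G_*$ raises them by $r$.

In general the coefficients of $\Gamma$ involve the signals $y_1,y_2,\dots$ further down the chain. We call $\eta$ \emph{special} if $\Gamma\in T(\cF)$. Equivalently, Eq.~\eqref{star} has a solution in $T(\cF)$. This second form of the condition does not mention $\cE$.

\section{Commutativity Requirements}

Let $A$ and $B$ satisfy Eq.~\eqref{comm}. In this section $\cF=K\langle y\rangle$. Define differential endomorphisms over $K$ by $\phi y=A$ and $\psi y=B$. They commute. We apply Section 2 to $\eta=\phi\psi$, so that $G=C$. Then $\phi$ and $\psi$ extend to commuting automorphisms of $\cE$, which raise orders by $m$ and $n$.

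\begin{lemma}\label{fields}
Let $\cL$ be a differential field with $\cF\subset\cL\subset\cE$.
\begin{description}
\item[i)] If $\trdeg(\cL/\cF)$ is finite, then $\cL\subset\cF_N$ for some $N$.
\item[ii)] If $\trdeg(\cL/\cF)$ is infinite, then $\Gamma\in T(\cL)$.
\end{description}
\end{lemma}

\begin{proof}
By L\"uroth's theorem, $\cL\cap\cF_N=K\langle z_N\rangle$. Write $y=Z_N[z_N]$ and $z_N=V_N[y_N]$. By Eq.~\eqref{ord}, $\ord Z_N$ is non-decreasing and tends to $\trdeg(\cL/\cF)$.

In case i), $\ord Z_N$ is constant for $N\ge N_0$. Then $z_{N_0}=R_N(z_N)$ with $R_N$ of order zero, and
\[
R_N\circ V_N=V_{N_0}\circ C^{N-N_0}.
\]
By Eq.~\eqref{deg}, $\deg R_N\le\deg V_{N_0}\cdot\deg C$. Each strict inclusion $K\langle z_N\rangle\subsetneq K\langle z_{N+1}\rangle$ at least doubles $\deg R_N$. Hence these fields are eventually equal to $\cL$.

In case ii), Eq.~\eqref{chain} gives
\[
\Gamma=(Z_N)_{**}+(Z_N)_*\nabla dz_N .
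\]
Here $(Z_N)_*\in\cL[D]$ has arbitrarily large order. The form $dz_N=(Z_N)_*^{-1}dy$ has coefficients in $\cL$, so $(Z_N)_{**}\in T(\cL)$. Now apply Lemma \ref{div} ii).
\end{proof}

Put
\[
\ell=\gcd(m,n),\qquad \theta=\phi^{n/\ell}\psi^{-m/\ell}.
\]
The automorphism $\theta$ preserves orders. Let $\cL_\infty$ be the compositum of the fields $\theta^k\cF$, $k\in\mathbb Z$.

\begin{proposition}\label{dich}
Either $\Gamma\in T(\cF)$, or $\cL_\infty\subset\cF_N$ for some $N$.
\end{proposition}

\begin{proof}
For a field $\cL=K\langle z\rangle\subset\cE$ put $\delta(\cL)=-\ord dz$. For two such fields $\cL\subset\cL'$, Eq.~\eqref{ord} gives $\trdeg(\cL'/\cL)=\delta(\cL')-\delta(\cL)$.

Let $\cL_{[i,j]}$ be the compositum of $\theta^i\cF,\dots,\theta^j\cF$. It lies in some $\cF_N$, so it has the form $K\langle z\rangle$. Since $\theta$ preserves orders, $\delta_k=\delta(\cL_{[i,i+k]})$ does not depend on $i$, and $\delta_0=0$. The non-negative integers
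\[
\delta_{k+1}-\delta_k=\trdeg\big(\cL_{[-k,0]}\cdot\theta\cF\,/\,\cL_{[-k,0]}\big)
\]
do not increase with $k$. Hence $\delta_k=\rho k+c$ for large $k$, with fixed integers $\rho\ge0$ and $c$.

If $\rho=0$, then $\trdeg(\cL_\infty/\cF)$ is finite, and Lemma \ref{fields} i) gives the second alternative.

Let $\rho>0$. The fields $\cL_+=\bigcup_k\cL_{[0,k]}$ and $\cL_-=\bigcup_k\cL_{[-k,0]}$ both have infinite transcendence degree over $\cF$. By Lemma \ref{fields} ii), $\Gamma\in T(\cL_+\cap\cL_-)$. On the other hand, the inequality $\trdeg(\cL\cL'/\cL')\le\trdeg(\cL/\cL\cap\cL')$ gives, for large $k$,
\[
\trdeg\big(\cL_{[0,k]}\cap\cL_{[-k,0]}\,/\,\cF\big)\le2\delta_k-\delta_{2k}=c .
\]
By Lemma \ref{fields} i), $\cL_+\cap\cL_-\subset\cF_N$ for some $N$. Thus
\[
(C^N)_{**}+P_N\nabla dy_N=\Gamma\in T(\cF_N),
\]
where $(C^N)_{**}$ is computed with respect to $y_N$ and lies in $T(\cF_N)$. Lemma \ref{div} i) gives $\nabla dy_N\in T(\cF_N)$. Applying $\eta^N$, we obtain $\Gamma\in T(\cF)$.
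\end{proof}

\section{Explicit Commutativity Requirements}

We now solve the first alternative. Only one system is involved. In this section $\cF$ is the algebraic closure of $K\langle y\rangle$, and $\eta$ is any special endomorphism of $\cF$, with $G=\eta y$ of order $r\geq 1$.

Put $f=G_r=\partial G/\partial y^{(r)}$, and let $g$ be the coefficient of $e_0\otimes e_0$ in $\Gamma$. Since $\Gamma$ is bounded by $0$, the series $G_*\Gamma$ has weight at most $r$. So the coefficient of $e_r\otimes e_r$ in Eq.~\eqref{star} gives
\begin{equation}\label{top}
(\eta g)\,f^2=G_{rr}.
\end{equation}
A change of the variable $y$ will make $g$ vanish in Section 5, and we assume $g=0$ for the rest of this section. Then either $\Gamma=0$, or $\Gamma$ has weight $-w$ with $w\ge1$.

We first extend $\nabla$ to all forms. Let $\widehat T\supset T$ be the space of series $\sum_{j\le k}\beta_j\otimes e_j$ with arbitrary $\beta_j\in\widehat\Omega$. An operator of order $p$ raises the largest second index by exactly $p$, so it is injective on $\widehat T$. Moreover $D$ is invertible there:
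\begin{equation}\label{inv}
D^{-1}(\beta\otimes e_j)=\sum_{i\ge0}(-D)^i\beta\otimes e_{j-1-i}.
\end{equation}
Define $\nabla:\widehat\Omega\to\widehat T$ by
\begin{equation}\label{ext}
\nabla\Big(\sum_{j\le k}a_je_j\Big)=\sum_{j\le k}da_j\otimes e_j+\sum_{j\le k}a_jD^j\Gamma .
\end{equation}
This map satisfies Eq.~\eqref{leib}. It agrees with the earlier $\nabla$ on $\Omega$, because the difference is $\cE[D]$-linear and vanishes at $dy=P_Ndy_N$. All second indices in Eq.~\eqref{ext} are at most $k$. So $\nabla$ may be applied term by term to a sum of forms whose orders tend to $-\infty$.

\begin{lemma}\label{bound}
Let $\Gamma$ have weight $-w<0$ and be bounded by $-q$, where $q\ge0$. Let $\omega$ be a form with coefficients in $\cF$ such that $\eta\omega-\omega$ equals $da$ or $da/a$ for some $a\in\cF$. Then $\nabla\omega\in T$, and every non-zero form in $\cF[D]dy+\cF[D]\omega$ has order at least $2q-w$.
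\end{lemma}

\begin{proof}
Put $\kappa=\eta\omega-\omega$. By Lemma \ref{conn}, $\nabla\kappa$ is a symmetric element of $T$. Since $\eta^{-1}$ lowers orders by $r$,
\[
\omega=\sum_{k\ge1}\eta^{-k}\kappa,\qquad \nabla\omega=\sum_{k\ge1}\eta^{-k}\nabla\kappa .
\]
Hence $\nabla\omega$ is also a symmetric element of $T$.

By the \emph{negative part} of an element of $\widehat T$ we mean the sum of its terms in $e_i\otimes e_j$ with both $i<0$ and $j<0$. For $b\in\cF$ the form $db$ involves only $e_0,e_1,\dots$. So a term $db\otimes\beta$ has no negative part.

Let $\alpha=U_1dy+U_2\omega\ne0$ with $U_1,U_2\in\cF[D]$. As $2q\le w$, we may suppose that $\alpha$ has order $-p<0$. By Eq.~\eqref{leib}, $\nabla\alpha$ has the same negative part as $U_1\Gamma+U_2\nabla\omega$, and this part is symmetric. On the other hand, $\alpha=\sum_{j\le-p}a_je_j$ with $a_j\in\cF$. By Eq.~\eqref{ext}, $\nabla\alpha$ has the same negative part as $\sum a_jD^j\Gamma$. By Eq.~\eqref{inv}, the terms of weight $-p-w$ in this last sum are given by
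\begin{equation}\label{expn}
a_{-p}\,\zeta^{-p}\,(1+\xi/\zeta)^{-p}\,[\Gamma],
\end{equation}
expanded in increasing powers of $\xi/\zeta$. So the negative part of \eqref{expn} is symmetric in $\xi$ and $\zeta$.

Let $\xi^{-i}\zeta^{-(w-i)}$ be the monomial of $[\Gamma]$ with the largest $i$. The symmetry of $\Gamma$ gives $i\ge w/2>0$, and the bound gives $i\le w-q$. The lowest power of $\xi$ in \eqref{expn} is $\xi^{-i}$. It occurs in the monomial $\xi^{-i}\zeta^{-(w-i+p)}$, which belongs to the negative part. The mirror image of this monomial must occur too, so $w-i+p\le i$. Therefore $p\le2i-w\le w-2q$.
\end{proof}

\begin{lemma}\label{pot}
Let $\Gamma$ have weight $-w<0$. Then $f\notin K$, and there are a form $\omega$ and an operator $P\in K[D]$ of order $w$ such that
\begin{equation}\label{omega}
P\omega=dy,\qquad \eta\omega-\omega=df/f .
\end{equation}
\end{lemma}

\begin{proof}
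Write $\Gamma=\sum_{j\le-q}\gamma_j\otimes e_j$ with $q\geq 0$ and $\omega=\gamma_{-q}\ne0$. By symmetry, $\Gamma$ is bounded by $-q$. In both $\eta\Gamma$ and $G_*\Gamma$ the largest second index is $r-q$. The corresponding terms are $f\,\eta\omega\otimes e_{r-q}$ and $f\omega\otimes e_{r-q}$. With $G_j=0$ for $j<0$, Eq.~\eqref{star} therefore gives
\[
f\,(\eta\omega-\omega)=dG_{r-q},\qquad dG_j=0\quad(j>r-q).
\]
If $q=0$, then $\eta\omega-\omega=df/f$. If $q>0$, then $f\in K$ and $\eta\omega-\omega=d(G_{r-q}/f)$. Lemma \ref{bound} applies in both cases. Since $\Gamma$ has weight $-w$, we find
\[
2q-w\le\ord\omega\le q-w .
\]
Hence $q=0$ and $\ord\omega=-w$. Also $df\ne0$, because $\eta\omega\ne\omega$.

By successive division, choose $P\in\cF[D]$ of order $w$ so that $dy-P\omega$ has no terms of order $\ge-w$. By Lemma \ref{bound}, $dy=P\omega$. It remains to show that $P\in K[D]$.

Write $P=b^{-1}P_0$ with $b\in\cF$ and $P_0$ monic, so that $P_0\omega=b\,dy$. Applying $\eta$ and subtracting, we get
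\[
(\eta P_0-P_0)\,\omega\in\cF[D]dy,
\]
where $\eta$ acts on the coefficients of $P_0$. The left side has only terms of negative order, so it is zero. Thus $\eta P_0=P_0$, and $P_0\in K[D]$ by \eqref{fixed}. Consequently
\[
P_0\nabla\omega=db\otimes dy+b\,\Gamma,\qquad \nabla\omega\in T .
\]
If $db\ne0$, the symbol of the right side is a monomial. By Eq.~\eqref{symb} the symbol of the left side is divisible by $\xi+\zeta$, which is a contradiction. Hence $b\in K$.
\end{proof}

\begin{proposition}\label{normal}
Let $\eta$ be special and $g=0$. Then one of the following holds, with $L\in K[D]$ of order $r$.
\begin{description}
\item[i)] $\Gamma=0$, and $G=Ly+a$ with $a\in K$.
\item[ii)] $[\Gamma]=-\lambda(\xi^{-1}+\zeta^{-1})$ with $0\ne\lambda\in K$, and the substitution $\lambda y=u'/u$ gives $\lambda G=(Lu)'/(Lu)$.
\end{description}
\end{proposition}

\begin{proof}
If $\Gamma=0$, Eq.~\eqref{star} gives $G_{**}=0$, and i) follows. Let $\Gamma\ne0$, and take $P$ and $\omega$ from Lemma \ref{pot}. We shall lift $\eta$ to a new variable $u$, in which the leading coefficient lies in $K$.

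Write $P=UD+p_0$ with $U\in K[D]$ and $p_0\in K$. By Eq.~\eqref{omega},
\[
d(G-y)=P(df/f)=d\big(U(f'/f)\big)+p_0\,df/f .
\]
The form $df/f$ is not the differential of an element of $\cF$. To see this, regard $f$ as an algebraic function of one variable $y^{(j)}$ on which it depends. Then $df/f$ has a non-zero residue, while an exact differential has none. Hence $p_0=0$, and $G-y-U(f'/f)\in K$. By our assumption on $K$, this element equals $U(c'/c)$ for some non-zero $c\in K$. With $h=1/(cf)$ we obtain
\begin{equation}\label{Gh}
G=y-U(h'/h).
\end{equation}

Let $u$ be a new differential indeterminate, and let $\widetilde\cF$ be the algebraic closure of $K\langle u\rangle$. Embed $\cF$ in $\widetilde\cF$ by
\begin{equation}\label{Y}
y=Y[u]=-U(u'/u).
\end{equation}
The function $Y$ has order $w$. So $u,\dots,u^{(w-1)}$ are algebraically independent over $\cF$, and Eq.~\eqref{Y} expresses $u^{(w)}$ rationally through them. Extend $\eta$ by $u^{(j)}\mapsto(hu)^{(j)}$ for $j<w$. By Eq.~\eqref{Gh} we have $Y[hu]=G$, so the extension commutes with $D$. Extend it further to $\widetilde\cF$, and put $\widetilde G=\eta u=hu$.

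Taking differentials in $Y[\widetilde G]=G$ and in Eq.~\eqref{Y}, we get
\[
P\big(d\widetilde G/\widetilde G\big)=G_*P(du/u).
\]
Comparison of the leading terms shows that $\widetilde G$ has order $r$ in $u$, and that
\begin{equation}\label{ftilde}
\partial\widetilde G/\partial u^{(r)}=hf=1/c\in K .
\end{equation}

Apply Section 2 to $\widetilde\cF$, with $u$ in place of $y$, and let $\widetilde\nabla$ be the resulting connection. The substitution $e_j=D^jY_*du$ embeds $T(\cF)$ in $T(\widetilde\cF)$. Both $\Gamma$ and $\widetilde\nabla dy$ satisfy Eq.~\eqref{star}, so they are equal by the comparison of weights made after that equation. Thus
\[
Y_{**}+Y_*\widetilde\nabla du=\Gamma\in T(\widetilde\cF).
\]
By Lemma \ref{div} i), $\widetilde\nabla du\in T(\widetilde\cF)$. So the extended endomorphism is special. By Eqs.~\eqref{top} and \eqref{ftilde}, the coefficient of $du\otimes du$ in $\widetilde\nabla du$ is zero. If $\widetilde\nabla du$ were non-zero, Lemma \ref{pot} would contradict Eq.~\eqref{ftilde}. Hence $\widetilde\nabla du=0$, and so $\widetilde G=Lu+a$ with $L\in K[D]$ and $a\in K$.

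Now $h=(Lu+a)/u$ is algebraic over $K\langle Y\rangle$. It therefore has only finitely many images under differential automorphisms that fix $K$ and $Y$. The automorphisms $u\mapsto ku$, $k=1,2,\dots$, show that $a=0$. So $h$ is a differential polynomial in $v=u'/u$, and its part of highest total degree is $c^{-1}v^r$.

Suppose that $w\ge2$. Then $Ub=0$ for some non-zero $b\in K$, and the automorphisms $v\mapsto v+kb$ of $K\langle v\rangle$ fix $Y$. But $h[v+kb]$ is a polynomial of degree $r$ in $k$, so it takes infinitely many values. This contradiction shows that $w=1$, that is, $U=-1/\lambda$ for some non-zero $\lambda\in K$.

Thus $\lambda y=u'/u$, and applying $\eta$ gives $\lambda G=(Lu)'/(Lu)$. Finally, $du/u=D^{-1}(\lambda\,dy)$ and
\[
\Gamma=\lambda^{-1}D\widetilde\nabla(du/u)=-\lambda^{-1}D\Big(\frac{du}{u}\otimes\frac{du}{u}\Big),
\]
which has the stated symbol.
\end{proof}

\section{Decomposition Formulas}

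We can now state the main theorem. To \emph{conjugate} a pair by a M\"obius transformation $\mu$ means to replace it by $\mu^{-1}\circ A\circ\mu$ and $\mu^{-1}\circ B\circ\mu$. This applies the same change of variable to all signals.

\begin{theorem}\label{main}
Let $A,B\in K\langle y\rangle$ have orders $m,n\ge1$, and let $\ell=\gcd(m,n)$. Then $A\circ B=B\circ A$ if and only if, after a M\"obius conjugation, the pair is of one of the following types. In the first three, $L,M\in K[D]$ are linear operators of orders $m,n$ with $LM=ML$.
\begin{description}
\item[I) Affine type] For some $a,b\in K$ with $Lb+a=Ma+b$,
\[
A[y]=Ly+a,\qquad B[y]=My+b .
\]
\item[II) Power type] For some integer $k\ge2$,
\[
A[u^k]=(Lu)^k,\qquad B[u^k]=(Mu)^k .
\]
\item[III) Cole--Hopf type]
\[
A\Big[\frac{u'}{u}\Big]=\frac{(Lu)'}{Lu},\qquad B\Big[\frac{u'}{u}\Big]=\frac{(Mu)'}{Mu}.
\]
\item[IV) Iterative type] There are $H\in K\langle y\rangle$ of order $\ell$, a M\"obius transformation $\sigma$ with $\sigma\circ H=H\circ\sigma$, an element $Q\in K\langle y\rangle\setminus K$ and integers $p,q$ such that
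\[
A\circ Q=Q\circ\sigma^p\circ H^{m/\ell},\qquad B\circ Q=Q\circ\sigma^q\circ H^{n/\ell}.
\]
\end{description}
If a commutative pair is of none of the types I--III, then $Q$ can be chosen so that $(A\circ B)^N=Q\circ V$ for some $N\ge1$ and $V\in K\langle y\rangle$.
\end{theorem}

The systems $C$ that have a commutative decomposition with orders $m$ and $n$ are therefore, up to conjugation, those given by one of the formulas
\begin{equation}\label{C}
\begin{gathered}
C[y]=LMy+Lb+a,\qquad C[u^k]=(LMu)^k,\\
C\Big[\frac{u'}{u}\Big]=\frac{(LMu)'}{LMu},\qquad C\circ Q=Q\circ\sigma^{p+q}\circ H^{(m+n)/\ell},
\end{gathered}
\end{equation}
with data as in the corresponding type.

\begin{proof}
\emph{Sufficiency.} In each type, both $A\circ B$ and $B\circ A$ satisfy the corresponding formula in \eqref{C}. That formula determines $C$, because $u^k$, $u'/u$ and $Q$ are differentially transcendental.

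\emph{Necessity.} We use the notation of Section 3 and treat the two alternatives of Proposition \ref{dich}.

\emph{Case 1: $\Gamma\in T(K\langle y\rangle)$.} The coefficient $g$ of $e_0\otimes e_0$ lies in $K\langle y\rangle$. As in Eq.~\eqref{top}, it satisfies $g[C]\,C_r^2=C_{rr}$, where $r=m+n$. So $g[C]$ has order at most $r$, and Eq.~\eqref{ord} gives $g\in K(y)$. In this identity, give the variables $y,\dots,y^{(r-1)}$ sufficiently general values in $K$. Then $C$ becomes a non-constant rational function $R$ of the remaining variable, and
\begin{equation}\label{R}
g(R)\,\dot R^2=\ddot R,
\end{equation}
where dots denote derivatives with respect to that variable.

Extend $\eta$, $\phi$ and $\psi$ to automorphisms of the algebraic closure of $\cE$. They need not commute there. Each maps the algebraic closure $\overline\cF$ of $K\langle y\rangle$ into itself. Section 2 applies to $\overline\cF$ and $\eta$, and it gives the same $\Gamma$ because Eq.~\eqref{star} has only one solution.

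Choose $z\in\overline\cF$ with $R(z)=y$. By Eqs.~\eqref{chain} and \eqref{R},
\begin{equation}\label{z}
\dot R(z)\,\nabla dz=\Gamma-g\,dy\otimes dy .
\end{equation}
So $\nabla dz$ lies in $T(\overline\cF)$ and has only terms of negative weight. These two properties are unchanged if series are written in the forms $D^jdz$ instead of $D^jdy$.

The same holds for any other root $z_1$ of $R(z_1)=y$. The terms of weight zero in Eq.~\eqref{chain} then give $\partial^2z_1/\partial z^2=0$. So every root is an affine function of $z$ over $K$, and the affine maps that preserve $R$ form a group of order $k=\deg R$. In characteristic zero such a group is cyclic and has a fixed point. After adding an element of $K$ to $z$, we therefore have $y=R(z)=\mu(z^k)$ with $\mu$ a M\"obius transformation.

Since $\nabla$ commutes with $\phi$,
\[
\phi(\nabla dz)=(\phi z)_{**}+(\phi z)_*\nabla dz,
\]
and the same holds for $\psi$. Thus, with $z$ as the basic variable, $\phi$ and $\psi$ are special endomorphisms of $\overline\cF$ and have the same series $\nabla dz$. Proposition \ref{normal} applies to both.

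Suppose that $\nabla dz=0$. Then $\phi z=Lz+a$ and $\psi z=Mz+b$. Conjugate the pair by $\mu$, so that $y=z^k$. If $k=1$, Eq.~\eqref{comm} gives type I. If $k\ge2$, then $A[z^k]=(Lz+a)^k$ is unchanged when $z$ is multiplied by a primitive $k$th root of unity. This forces $a=0$, and similarly $b=0$. Eq.~\eqref{comm} now reads $(LMz)^k=(MLz)^k$. So $LM$ and $ML$ are proportional. They have the same leading coefficient, so they are equal, and we have type II.

Suppose that $\nabla dz\ne0$. Then Proposition \ref{normal} ii) holds for $\phi$ and $\psi$ with the same $\lambda$, which is determined by $\nabla dz$. Written in the forms $D^jdy$, the left side of Eq.~\eqref{z} has symbol $-\lambda(\xi^{-1}+\zeta^{-1})/\dot R(z)$. The right side has coefficients in $K\langle y\rangle=K\langle z^k\rangle$. Since $\dot R(z)=kz^{k-1}\dot\mu(z^k)$, it follows that $k=1$. After a conjugation we have $y=\lambda z$, and $A$ and $B$ are given by the formulas of type III. By Eq.~\eqref{comm}, the quotient $(LMu)/(MLu)$ has derivative zero. So $LM$ and $ML$ are again proportional, and hence equal.

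\emph{Case 2: $\cL_\infty$ lies in some $\cF_N$.} Choose integers $i,j$ with $im+jn=\ell$, and put $\chi=\phi^i\psi^j$. This automorphism raises orders by $\ell$, and
\begin{equation}\label{basis}
\phi=\theta^{j}\chi^{m/\ell},\qquad \psi=\theta^{-i}\chi^{n/\ell}.
\end{equation}
The field $\cL_\infty$ is mapped into itself by $\theta^{\pm1}$ and $\phi$, hence by $\chi^{m/\ell}$. So the compositum of the fields $\chi^k\cL_\infty$, $0\le k<m/\ell$, is mapped into itself by $\theta^{\pm1}$ and $\chi$. By L\"uroth's theorem $\cL_\infty$ has one differential generator. The compositum is thus finitely generated, so it lies in $\cF_N$ for large $N$ and equals some $K\langle z\rangle$.

As $\theta z$ is another generator, $\theta z=\sigma(z)$ with $\sigma$ M\"obius. Also $\chi z=H[z]$ with $H$ of order $\ell$, and $\sigma$ commutes with $H$ because $\theta$ commutes with $\chi$. Write $y=Q[z]$. Applying $\phi$ and $\psi$ to this equation and using Eq.~\eqref{basis}, we obtain type IV with $p=j$ and $q=-i$. Finally, $z=V[y_N]$ for some $V$, so $C^N=Q\circ V$.
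\end{proof}

\begin{corollary}\label{cor}
Let $A,B\in K\langle y\rangle$ be a commutative pair of orders $m,n\ge1$.
\begin{description}
\item[i)] If the pair is of none of the types I--III, then $I\circ A^{n/\ell}=I\circ B^{m/\ell}$ for some $I\in K\langle y\rangle\setminus K$.
\item[ii)] If $A$ is a differential polynomial that is not affine, then the pair is of none of the types I--III. Hence it is of type IV.
\end{description}
\end{corollary}

\begin{proof}
i) We are in Case 2. After a M\"obius change of $z$, we have $\sigma(z)=z+c$ or $\sigma(z)=cz$ with $0\neq c\in K$. In the first case $\theta$ fixes $(z/c)'$. In the second it fixes $z'/z$ if $c'=0$, and $\big(cz'/(c'z)\big)'$ otherwise. Applying $\eta^N$ to this element gives $I\in K\langle y\rangle\setminus K$ with $\theta I=I$, that is, $\phi^{n/\ell}I=\psi^{m/\ell}I$.

ii) Suppose that $A=\mu\circ A_0\circ\mu^{-1}$ with $A_0$ as in one of the types I--III. Then $A_0\circ\mu^{-1}$ is a non-constant polynomial in $y^{(m)}$. Since $A$ is one too, $\mu$ is affine. So $A_0$ is a differential polynomial that is not affine, which excludes type I. Put $h=(Lu)/u$.

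In type II, $A_0=yh^k$. The most singular term of $u^{(j)}/u$ along $y=0$ is
\[
\tfrac1k\big(\tfrac1k-1\big)\cdots\big(\tfrac1k-j+1\big)(y'/y)^j\ne0 .
\]
So $A_0$ has a pole of order $mk-1\ge1$ there. In type III, $A_0=y+h'/h$, where $h\notin K$ is a differential polynomial in $y$. The coefficient of $y^{(m)}$ in $A_0$ is the leading coefficient of $L$ divided by $h$. In neither type is $A_0$ a polynomial.
\end{proof}

When one subsystem is of first order, the formulas become more explicit. The case $n=2$ of the next theorem is the nonlinear version of the third-order problem of \cite{KY}.

\begin{theorem}\label{first}
Let $A,B\in K\langle y\rangle$ have orders $1$ and $n\ge1$. They commute if and only if one of the following holds.
\begin{description}
\item[i)] The pair is conjugate to one of type I, II or III, with $M=c_nL^n+\dots+c_1L+c_0$ for some constants $c_i$.
\item[ii)] $A\circ Q=Q\circ H$ and $B\circ Q=Q\circ\sigma\circ H^n$, where $Q\in K(y)\setminus K$ has order zero, $H$ has order one, and $\sigma$ is a M\"obius transformation that commutes with $H$.
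\end{description}
If $\deg A=1$, in particular if $A$ is affine in $y'$, then ii) can be replaced by: $B=\sigma\circ A^n$, where $\sigma$ is a M\"obius transformation that commutes with $A$.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem \ref{main}. For necessity we return to the two cases of its proof.

In Case 1, let $l$ and $b$ be the leading coefficients of $L$ and $M$. The coefficient of $D^n$ in $LM-ML$ is $lb'-nbl'$, so $b=c_nl^n$ with $c_n$ constant. Subtracting $c_nL^n$ from $M$ and repeating, we obtain i).

In Case 2 take $i=1$ and $j=0$. Then $\chi=\phi$ and $K\langle z\rangle=\cL_\infty$. After renaming $\sigma^{-1}$ as $\sigma$, we have the equations in ii), and we must show that $\ord Q=0$.

Put $\alpha_k=d\phi^kz$. As $\phi$ raises orders by one, the forms $\alpha_k$, $k\ge0$, are an $\cE$-basis of $\cE[D]dz$. Likewise the forms $\phi^kdy$, $k\geq0$, are a basis of $\cE[D]dy$. Let $k_0\le k_1$ be the least and greatest indices of the $\alpha_k$ that occur in $dy$. In any non-zero element of $\cE[D]dy$, the least and greatest indices then differ by at least $k_1-k_0$.

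For large $N$ we have $\eta^Nz\in\cF$, and $\eta^Nz$ is a M\"obius function of $\phi^{N(n+1)}z$. So $\alpha_{N(n+1)}\in\cE[D]dy$, and hence $k_0=k_1$. Thus $dy$ is proportional to $\alpha_{k_0}$. Since $\theta\alpha_{k_0}$ is proportional to $\alpha_{k_0}$, every $d\theta^ky$ is proportional to $dy$. So every $\theta^ky$ is algebraic over $K(y)$. Hence $\cL_\infty$ is algebraic over $\cF$, which means that $\ord Q=0$.

Finally, $C^N=Q\circ V$ and Eq.~\eqref{deg} show that $\deg Q$ divides $\deg A$. If $\deg A=1$, then $Q$ is M\"obius, and we replace $\sigma$ by $Q\circ\sigma\circ Q^{-1}$.
\end{proof}

It remains to consider initial conditions. Here the coefficients and signals are analytic functions near $t_0$. Suppose that $A$ and $B$ are affine in their highest derivatives, and put
\[
J_ky=\big(y(t_0),\dots,y^{(k-1)}(t_0)\big).
\]
The initial states of the subsystems are $\alpha=J_my_A$ and $\beta=J_ny_B$. Call $\alpha$ \emph{regular} if both coefficients of $A$, as an affine function of $y^{(m)}$, are analytic near $(t_0,\alpha)$ and the leading one does not vanish there. Define regularity of $\beta$ in the same way. From regular states each cascade has a unique response near $t_0$.

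\begin{theorem}\label{init}
Let $A$ and $B$ commute and be affine in their highest derivatives, and let $\alpha,\beta$ be regular states. The cascades $AB$ and $BA$, started from these states, have the same response to every input if and only if there is a function $y_*$ near $t_0$ with
\begin{equation}\label{fix}
A[y_*]=y_*=B[y_*],\qquad J_my_*=\alpha,\qquad J_ny_*=\beta .
\end{equation}
\end{theorem}

\begin{proof}
The responses of the two cascades satisfy $C[y]=x$ and, respectively,
\begin{equation}\label{ic}
AB:\ J_ny=\beta,\ \ J_mB[y]=\alpha;\qquad BA:\ J_my=\alpha,\ \ J_nA[y]=\beta .
\end{equation}
Each pair of conditions involves only $J_{m+n}y$ and, by regularity, determines it. A function $y_*$ as in Eq.~\eqref{fix} satisfies both pairs. The two pairs are then equivalent, and the responses coincide.

Conversely, let $y$ be a common response, so that all of \eqref{ic} holds. Let $y_*$ solve $A[y_*]=y_*$ with $J_my_*=\alpha$. Both $v=y$ and $v=y_*$ satisfy $J_mv=\alpha$ and $J_n(A[v]-v)=0$, and these conditions determine $J_{m+n}v$. Hence $J_ny_*=\beta$ and $J_mB[y_*]=\alpha$. By commutativity, $A[B[y_*]]=B[A[y_*]]=B[y_*]$. So $B[y_*]$ solves the same initial value problem as $y_*$, and $B[y_*]=y_*$.
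\end{proof}

For a linear first-order $A$ and $B=c_2A^2+c_1A+c_0$, a non-zero $y_*$ exists exactly when $c_2+c_1+c_0=1$. This is the condition found in \cite{KY}.

\section{Examples}

The four examples below illustrate the nonlinear types in the third-order case.

\subsection{Example 1}
Take $L=D+t/3$, the first-order section in the first example of \cite{KY}, and $M=c_2L^2+c_1L+c_0$ with $c_2\ne0$. Put
\[
v=y+t/3,\qquad h=c_2(v'+v^2)+c_1v+c_0 .
\]
Type III gives the commutative pair
\begin{equation}
A:\ y+\frac{3y'+1}{3y+t}=x,\qquad B:\ y+\frac{h'}{h}=x .
\end{equation}
The function $y_*=c-t/3$ is fixed by both systems whenever the constant $c$ satisfies $c\,(c_2c^2+c_1c+c_0)\ne0$. By Theorem \ref{init}, the cascades agree from the states
\[
y_A(t_0)=y_B(t_0)=c-t_0/3,\qquad y_B'(t_0)=-1/3 .
\]
In contrast with the linear case, this one-parameter family of admissible states exists with no relation among $c_0$, $c_1$ and $c_2$.

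\subsection{Example 2}
Take $k=2$, $L=D$ and $M=D^2+1$ in type II. This gives
\begin{equation}
A:\ \frac{(y')^2}{4y}=x,\qquad B:\ \frac{\big(2yy''-(y')^2+4y^2\big)^2}{16y^3}=x .
\end{equation}
With $y=u^2$, both cascades have the equation $(u'''+u')^2=x$.

\subsection{Example 3}
The system $A=y+(y')^2$ commutes with $\sigma(y)=y+1$. Hence it commutes with
\begin{equation}
B=\sigma\circ A^2=y+(y')^2+(y'+2y'y'')^2+1 .
\end{equation}
By Corollary \ref{cor} ii), this pair is of none of the types I--III. Since $B^k=A^{2k}+k$, it has no common iterate either. So the common iterate in Ritt's theorem must be weakened for differential systems. Corollary \ref{cor} i) holds here with $I=y'$.

\subsection{Example 4}
Consider the time-varying Riccati section
\begin{equation}
A:\ a_3(t)y'+a_2(t)y^2+a_1(t)y+a_0(t)=x,\qquad a_2a_3\ne0 .
\end{equation}
By Corollary \ref{cor} ii) and Theorem \ref{first}, a rational system of order $n\ge1$ that commutes with $A$ equals $\sigma\circ A^n$, where $\sigma\circ A=A\circ\sigma$. Since $A\circ\sigma$ is affine in $y'$, we must have $\sigma(y)=b_1y+b_0$. The coefficients of $y^2$ give $b_1=1$, and those of $y$ then give $b_0=0$. So the only such systems are the iterates of $A$. In particular, $A\circ A\circ A$ is the only rational third-order system that has $A$ as one member of a commutative decomposition.

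\section{Conclusions}

The commutative decompositions of scalar systems $C[y]=x$ into two rational subsystems of positive order have been classified, over a coefficient field closed under algebraic and linear differential equations. Apart from the iterative type, nonlinearity adds to the affine pairs only their M\"obius conjugates and the pairs obtained by the substitutions $y=u^k$ and $y=u'/u$. For these pairs the known linear results give the subsystems directly. A nonlinear polynomial section admits none of these linearizations, which leaves little freedom to reorder a cascade that contains it. For subsystems that are affine in the highest derivative, the admissible regular initial states are those of the signals that pass unchanged through both subsystems.

Two limits of the results should be noted. When both orders exceed one, type IV describes the structure of the pair, but the substitutions $Q$ that are possible for a given $H$ are not listed. Also, non-rational nonlinearities, systems with derivatives of the input, and systems with several inputs are not covered.

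\end{document}
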